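\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbb I}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Low-Temperature Replica Symmetry Breaking\\ Survives Smooth Training of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weights of a neural network (NN) can be read as the couplings of a layered Ising model. Barney, Winer and Galitski found numerically that training replaces the spin glass transition of this model by a transition to hidden order, and suggested that a single pair of ordered states may then persist to zero temperature. We rule this out, in the limit of large width, for three classes of training. For every $k$ and all sufficiently low temperatures, the limiting distribution of the replica overlap on two adjacent layers, or on suitable parts of them, almost surely has at least $k$ points in its support. The first class is stochastic gradient descent on all hidden layers, for any fixed depth, any bounded data and any finite training time, with smooth bounded activations, a smooth loss, smoothly clipped error signals, a fixed readout and vanishing step size. The other two allow arbitrary activations and training times, provided that the bond matrix stays bounded and that either a positive fraction of the inputs is blank or the trained weights receive weak Gaussian noise. All three follow from one criterion, which needs no formula for the free energy. It asks only for bounded mean local fields and for stability of the law of one block of couplings under rank-one shifts. An example shows that some hypothesis on the training is necessary, and that the limiting spectrum of the bond matrix does not decide the question.
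\end{abstract}

\tableofcontents

\section{Introduction}

Spin glasses and neural networks (NNs) have shared a vocabulary since the first models of associative memory~\cite{hopfield,ags}. Its central term is the overlap between two independent thermal samples, or replicas. In an ordinary ordered phase the absolute value of the overlap is sharply defined. In a mean-field glass such as the Sherrington-Kirkpatrick (SK) model~\cite{sk} it takes many values, and this is the signature of replica symmetry breaking (RSB)~\cite{parisi}.

Barney, Winer and Galitski~\cite{bwg} applied these ideas to the training of feed-forward NNs. They placed an Ising spin on each neuron, used the weights as bonds, and followed the resulting Hamiltonian with the linearized Thouless-Anderson-Palmer (TAP) equations~\cite{tap}. At initialization the model is a multi-layer SK glass. During training a few eigenvalues leave the bulk of the bond matrix, the melting temperature rises, and the first phase met on cooling becomes a $\mathbb Z_2$ pair of states with hidden order. Their method is confined to the vicinity of the melting transition, so it leaves open whether the glass has been removed or only displaced. They proposed that a well isolated eigenvalue could leave one pair of states down to $T=0$, as in a ferromagnet. The absolute overlap would then take a single value at each temperature. Mean overlaps of trained NNs have since been measured by simulation~\cite{li}.

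For the SK model a strong field only postpones the glass~\cite{at,toninelli}. Auffinger, Chen and Zeng~\cite{acz} proved that in every Ising mixed $p$-spin model the number of points in the support of the Parisi measure diverges as $T\to0$. This is the closest precedent for our result. Full RSB is now known for the zero-field SK model~\cite{lopatto,hbchen}. These proofs analyze the Parisi formula. Free energy formulas have recently been found for layered and other non-convex Gaussian models~\cite{cim,bm}, also with Mattis interactions at high temperature~\cite{ci}. They do not cover a trained NN, whose couplings are a nonlinear function of the initial disorder and of an arbitrary dataset. In another setting without a Parisi formula, that of long-range one-dimensional models, Ref.~\cite{longrange} proves non-concentration of the overlap with bounds linear in $T$.

This paper shows that the glass survives training under explicit conditions. We first prove a general criterion, Theorem~\ref{thm:main}. Take any Ising Hamiltonian with bounded mean local fields, and suppose that the density of one dense block of couplings is not much reduced by certain rank-one shifts. Then the overlap on that block takes an unbounded number of values as $T\to0$. This holds for almost every sample in the thermodynamic limit, and concerns the Gibbs measure itself, with no auxiliary perturbation. Nothing else is assumed about the rest of the Hamiltonian, and its free energy need not even converge.

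We then verify the criterion for three training programs. The first is stochastic gradient descent (SGD) on all hidden layers of a smooth deep NN, with bounded activations and data, clipped error signals, a fixed readout, small steps and any finite training time (Theorem~\ref{thm:sgd}). The other two place no restriction on activations or training time, but need a bounded bond matrix together with blank inputs or weight noise (Theorem~\ref{thm:rough}). In these two cases RSB is present at all temperatures below $\exp(-C\Lambda^2)$, where $\Lambda\ge1$ bounds the largest eigenvalue of the bond matrix.

The proof sets two estimates against each other. Small excitations interact, and this limits how often two of them can be thermally active together. The estimate is an equilibrium version of the stability argument behind the pseudogap in the SK local fields~\cite{tap,pp,mw}. On the other hand, next to any small excitation we can create a second one, of size at most $\delta$, by a shift of the couplings whose cost in probability does not depend on the size of the first. The two estimates are incompatible unless there are excitations at scales between some $\varepsilon(\delta)>0$ and $\delta$. Since $\delta$ is arbitrary, there are infinitely many scales.

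Section~\ref{sec:low} states and proves the criterion, and checks it for the untrained NN. Section~\ref{sec:training} describes the training programs, follows the density of the weights through training, and gives two bond matrices with the same limiting spectrum but different low-temperature behavior. Section~\ref{sec:conclusion} discusses what remains open.

\section{The low-temperature state of the spin model}\label{sec:low}

An NN with layers $0,\dots,L$ and weight matrices $J^{(k)}$ defines the Hamiltonian~\cite{bwg}
\begin{equation}\label{eq:nn}
H(\sigma)=-\sum_{k=1}^L\sigma^{(k-1)T}J^{(k)}\sigma^{(k)}=-\frac12\sigma^TJ\sigma,\qquad \sigma\in\{\pm1\}^N,
\end{equation}
where $J$ is the symmetric bond matrix. We work in greater generality. Fix two disjoint sets $A,B$ of $n$ sites each, for instance two adjacent layers, and write $x=\sigma_A$, $y=\sigma_B$. Let
\begin{equation}\label{eq:H}
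H(\sigma)=H_0(\sigma)-x^TMy,
\end{equation}
where $H_0$ is an arbitrary random function and $M$ is a random $n\times n$ matrix. We assume that $M$ has a density $p$ conditionally on some $\sigma$-field $\mathcal F$ that determines $H_0$. We consider a sequence of such models with $n\to\infty$, and we take this limit at fixed temperature $T=1/\beta$.

We write $G_M$ for the Gibbs measure, $\langle\cdot\rangle$ for the average over independent replicas $\sigma^1,\sigma^2,\dots$, and $\E$ for the disorder average. Distance and overlap are measured on $A\cup B$:
\begin{equation}
d_{12}=d(\sigma^1,\sigma^2)=\frac{\#\{i\in A\cup B:\sigma_i^1\ne\sigma_i^2\}}{n},\qquad
R=\frac1{2n}\sum_{i\in A\cup B}\sigma^1_i\sigma^2_i=1-d_{12}.
\end{equation}
Let $\mu_n$ be the law of $|R|$ for a given sample. It is a random probability measure on $[0,1]$. A \emph{limiting overlap law} is any subsequential limit of $\mu_n$ in distribution. Such limits exist by compactness.

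The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For matrices, $X\cdot Y=\tr X^TY$. The standard basis vectors are $e_j$, the all-ones vector is $\one$, and $\ind$ denotes an indicator.

\subsection{A criterion for replica symmetry breaking}

\begin{definition}
Let $K\ge1$ and $\Psi:[0,\infty)^2\to[0,\infty)$. The model is \emph{$(K,\Psi)$-pliable} if there are numbers $\xi_n\to0$ and events $\Omega=\Omega_n$, determined by $\mathcal F$ and $M$ and of probability tending to one, on which the following hold.
\begin{itemize}
\item[(P1)] Let $c_i(\sigma)$ be the absolute change in $H(\sigma)$ when spin $i$ is flipped. Then $\sum_{i\in A\cup B}c_i(\sigma)\le Kn$ for every $\sigma$.
\item[(P2)] For all $u,v\in\{0,\pm1\}^n$ and $0\le\lambda\le1$, with $d=(\|u\|_1+\|v\|_1)/n$,
\begin{equation}
p\big(M+\lambda uv^T/n^2\big)\ge \exp\big(-K\lambda d^{4/3}-\xi_n\big)\,p(M).
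\end{equation}
\item[(P3)] Given $\lambda,h\ge0$, for $n\ge n_0(\lambda,h)$ and all $u,v\in\{0,\pm1\}^n$, all but at most $n/8$ indices $j$ satisfy
\begin{equation}\label{eq:P3}
p(M+V)\ge e^{-\Psi(\lambda,h)}p(M)\quad\text{for all }\ V=\frac un\Big(\frac{\lambda'v}{n}+h'e_j\Big)^T,\ \ |\lambda'|\le\lambda,\ |h'|\le h.
\end{equation}
The same holds with $V^T$ in place of $V$.
\end{itemize}
\end{definition}

Each of these shifts changes every energy by only $O(1)$. Conditions (P2) and (P3) say that the law of the couplings has not been tuned to that precision.

\begin{theorem}\label{thm:main}
Suppose that the model is $(K,\Psi)$-pliable, and let $0<\delta\le1/2$. There are $\varepsilon\in(0,\delta)$, $c>0$ and $T_0>0$, depending only on $\delta,K,\Psi$, such that the following hold for every $0<T\le T_0$, with $I=[1-\delta,1-\varepsilon]$.
\begin{itemize}
\item[(a)] $cT\le\liminf_n\E\mu_n(I)\le\limsup_n\E\mu_n(I)\le 8KT/\varepsilon$.
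\item[(b)] Every limiting overlap law $\mu$ satisfies $\mu(I)>0$ and $\mu([1-\varepsilon/2,1])>0$ almost surely.
\end{itemize}
Consequently, for every $k$ there is $T_k>0$ such that, for $0<T\le T_k$, every limiting overlap law almost surely has at least $k$ points in its support.
\end{theorem}

In the proof we assume that $T\le1$ and that $H_0$ is even. The second assumption costs nothing. Adding one spin $\sigma_0$ and replacing $H(\sigma)$ by $H(\sigma_0\sigma)$ makes the Hamiltonian even, and preserves pliability and $\mu_n$. Both of our estimates rest on a change of variables: for deterministic $V$ and $F\ge0$,
\begin{equation}\label{eq:cov}
\E F(M)\ge\E\Big[\ind_\Omega\,F(M+V)\frac{p(M+V)}{p(M)}\Big].
\end{equation}
Here $F$ may also depend on $H_0$.

\subsection{Interaction of excitations}

Given three replicas, let $\alpha_l$ be the fraction of sites of $A$ at which replica $l$ differs from both of the others. Define $\gamma_l$ in the same way on $B$, and put
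\begin{equation}
Q_{ll'}=\alpha_l\gamma_{l'}+\alpha_{l'}\gamma_l .
\end{equation}
Thus $Q_{12}$ detects two disjoint excitations of $\sigma^3$ that are coupled through $M$. The sums $\alpha_1+\alpha_2$ and $\gamma_1+\gamma_2$ do not depend on $\sigma^3$, and together they equal $d_{12}$. The next lemma is a finite-difference form of Gaussian integration by parts. Its first bound is classical for the SK model~\cite{alr}.

\begin{lemma}\label{lem:upper}
For large $n$, and for every $\delta>0$,
\begin{align}
\E\langle1-|R|\rangle&\le8KT,\label{eq:freeze}\\
2\,\E\big\langle Q_{12}\ind\{d_{12}\le\delta\}\big\rangle&\le3KT\,\E\big\langle d_{12}^{4/3}\ind\{d_{12}\le\delta\}\big\rangle+o(1).\label{eq:upper}
\end{align}
\end{lemma}

\begin{proof}
Fix one or two configurations $\sigma^l$ and put $w(M)=\prod_lG_M(\sigma^l)$. Let $u,v\in\{0,\pm1\}^n$ be such that
\[
D(\tau)=\frac{\|u\|_1\|v\|_1-(u\cdot\tau_A)(v\cdot\tau_B)}{n^2}\in[0,2]
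\]
vanishes at each $\sigma^l$. The shift $V=Tuv^T/(2n^2)$ divides each $G_M(\sigma^l)$ by $\langle e^{-D/2}\rangle\le1-\langle D\rangle/4$. Hence $w(M+V)\ge w(M)(1+\langle D\rangle/4)$.

By (P2), on $\Omega$ the density ratio is at least $1-\nu$, where $\nu=KTd^{4/3}/2+|\xi_n|$. Equation~\eqref{eq:cov} gives
\[
\E w\ge\E\big[w\ind_\Omega\big(1+\tfrac14\langle D\rangle-\tfrac32\nu\big)\big].
\]
Rearranging, and using $D\le2$ off $\Omega$,
\begin{equation}\label{eq:resp}
\E[w\langle D\rangle]\le3KTd^{4/3}\,\E w+6\,\E[w(|\xi_n|+\ind_{\Omega^c})].
\end{equation}
The last term is $o(1)$ after summation over the fixed configurations.

With one configuration take $u=x^1$ and $v=y^1$, so that $d=2$. Then $D(\sigma^2)=1-R_AR_B$, where $R_A$ and $R_B$ are the overlaps on $A$ and $B$. Since $R=(R_A+R_B)/2$, we have $R_AR_B\le R^2\le|R|$. Summing~\eqref{eq:resp} over $\sigma^1$ gives~\eqref{eq:freeze}, because $3\cdot2^{4/3}<8$.

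With two configurations take $u=(x^1-x^2)/2$ and $v=(y^1-y^2)/2$, so that $d=d_{12}$. Then $D$ vanishes at $\sigma^1$ and $\sigma^2$, and
\[
D(\sigma^3)=(\alpha_1+\alpha_2)(\gamma_1+\gamma_2)-(\alpha_2-\alpha_1)(\gamma_2-\gamma_1)=2Q_{12}.
\]
Summing over the pairs with $d_{12}\le\delta$ gives~\eqref{eq:upper}.
\end{proof}

\subsection{Creation of excitations}

We now shift the couplings so that a chosen spin becomes easy to flip. The shift must keep the relative weight of two given configurations fixed, and it must not favor distant states. For $0<\delta\le1/4$ define
\begin{equation}\label{eq:kappa}
r(\delta)=\frac{\delta}{260K},\qquad \kappa(\delta)=\frac{\exp[-\Psi(104K/\delta,\,26K)]}{10^5K}.
\end{equation}

\begin{lemma}\label{lem:lower}
Let $0<\delta\le1/4$. For large $n$ the following holds for all fixed $\sigma^1,\sigma^2$ with $d_{12}\le\delta/2$. Let $w=G_M(\sigma^1)G_M(\sigma^2)$; if $\sigma^2=\sigma^1$ we also allow $w=G_M(\sigma^1)$. Let
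\[
\mathcal B=\{\tau:d(\sigma^1,\tau)\le r(\delta)\},\qquad\mathcal G=\Omega\cap\{G_M(\mathcal B)\ge e^{-\beta}\}.
\]
Then, with the thermal average taken over $\sigma^3$,
\begin{equation}\label{eq:lower}
\E\big[w\,\langle\gamma_3\ind\{d_{13}\le\delta\}\rangle\big]\ge\kappa(\delta)\,T\,\E[w\ind_{\mathcal G}].
\end{equation}
The same holds with $\alpha_3$ in place of $\gamma_3$.
\end{lemma}

\begin{proof}
By symmetry it suffices to treat $\gamma_3$. Put $\bar x=(x^1+x^2)/2$ and $\bar y=(y^1+y^2)/2$. Their supports have sizes $n_A,n_B\ge7n/8$. For $j$ in the support of $\bar y$ define
\[
a(\tau)=\frac{\bar x\cdot\tau_A}{n_A},\qquad b(\tau)=\frac{\bar y\cdot\tau_B}{n_B},\qquad \rho=1-ab,\qquad \zeta=a\,\bar y_j\tau_j .
\]
The functions $\rho$ and $\zeta$ are even. At $\sigma^1$ and $\sigma^2$ we have $\rho=0$ and $\zeta=1$. With $\lambda=52K/\delta$ and $0\le h\le13K$, consider
\[
V_{j,h}=\frac{\bar x}{n_A}\Big(\frac{\lambda\bar y}{n_B}-h\bar y_je_j\Big)^T .
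\]
This shift has the form~\eqref{eq:P3} with $|\lambda'|\le104K/\delta$ and $|h'|\le26K$. Its effect is
\begin{equation}\label{eq:tilt}
G_{M+V_{j,h}}(\tau)=\frac{G_M(\tau)\,e^{\beta[h(1-\zeta)-\lambda\rho]}}{Y_j(h)},\qquad Y_j(h)=\big\langle e^{\beta[h(1-\zeta)-\lambda\rho]}\big\rangle .
\end{equation}
In particular, the weights of $\sigma^1$ and $\sigma^2$ are both divided by $Y_j(h)$.

\emph{The states that gain weight are close to $\pm\sigma^1$.} If $\zeta\ge0$, then $1-\zeta=1-|a|\le\rho$. If $\rho\ge\delta/2$, then $h(1-\zeta)\le26K\le\lambda\rho$. In both cases the exponent in~\eqref{eq:tilt} is nonpositive, so these states contribute at most $1$ to $Y_j(h)$. When $Y_j(h)\ge2$, the set $\{\zeta<0,\ \rho<\delta/2\}$ therefore has shifted Gibbs mass at least $1/2$.

By evenness, half of that mass has $a>0$. Such a state has $\tau_j=-\bar y_j$ and $a,b>1-\delta/2$. It differs from $\sigma^1$ at fewer than $n\delta/2$ sites in the supports of $\bar x$ and $\bar y$, and at no more than $nd_{12}\le n\delta/2$ other sites of $A\cup B$. Writing
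\[
\varphi_j(M)=G_M\{\tau:\tau_j=-\bar y_j,\ d(\sigma^1,\tau)\le\delta\},
\]
we conclude that
\begin{equation}\label{eq:quarter}
Y_j(h)\ge2\quad\Longrightarrow\quad\varphi_j(M+V_{j,h})\ge1/4 .
\end{equation}

\emph{For most $j$ a bounded $h$ suffices.} Work on $\mathcal G$. Let $\bar c_j$ be the average of $c_j$ under $G_M(\cdot\,|\,\mathcal B)$. Call $j$ good if $\bar y_j\ne0$, if $\bar c_j\le8K$, and if~\eqref{eq:P3} holds for $u=\bar x$, $v=\bar y$ and the parameters $(104K/\delta,26K)$. By (P1) and (P3), each of the three conditions excludes at most $n/8$ indices. So at least $n/2$ indices are good.

Let $j$ be good. For $\tau\in\mathcal B$, let $\hat\tau$ be $\tau$ with spin $j$ set to $-\bar y_j$. The map $\tau\mapsto\hat\tau$ is at most two-to-one, and $G_M(\hat\tau)\ge e^{-\beta c_j(\tau)}G_M(\tau)$. For large $n$ we have $d(\sigma^1,\hat\tau)\le2r(\delta)$. Hence at $\hat\tau$,
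\[
\rho\le(1-a)+(1-b)\le5r(\delta)=1/\lambda,\qquad \zeta=-a\le0 .
\]
Keeping only the states $\hat\tau$ in $Y_j$ and applying Jensen's inequality,
\[
Y_j(12K)\ge\tfrac12\,e^{\beta(12K-1)}\,G_M(\mathcal B)\,e^{-\beta\bar c_j}\ge\tfrac12e^{\beta(4K-2)}>2 .
\]
Moreover $Y_j(0)\le1$ and $0\le(\log Y_j)'\le2\beta$. So there is an interval of length $T$ in $[0,13K]$ on which $2\le Y_j\le2e^2$. On this interval~\eqref{eq:quarter} applies, and $w(M+V_{j,h})\ge w(M)/(4e^4)$.

\emph{Averaging over the shift.} The left side of~\eqref{eq:lower} is $n^{-1}\sum_{j:\bar y_j\ne0}\E[w\varphi_j]$. The shifts $V_{j,h}$ do not depend on $M$. We apply~\eqref{eq:cov} to each term and average over $h\in[0,13K]$. Inside the expectation we keep only the event $\mathcal G$, the good $j$, and the intervals just found. This gives the lower bound
\[
\frac12\cdot\frac{T}{13K}\cdot e^{-\Psi(104K/\delta,26K)}\cdot\frac1{4e^4}\cdot\frac14\cdot\E[w\ind_{\mathcal G}]\ \ge\ \kappa(\delta)\,T\,\E[w\ind_{\mathcal G}].\qedhere
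\]
\end{proof}

\subsection{The hierarchy of scales}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put
\begin{equation}\label{eq:eps}
\kappa_1=\kappa(\delta/2),\qquad\varepsilon=\min\big\{r(\delta/2),\ (\kappa_1/(12K))^3\big\}.
\end{equation}
Choose $T_0$ so that every $T\le T_0$ satisfies
\begin{equation}\label{eq:T0}
T\le\frac{\varepsilon}{10^5K^2},\qquad 8\beta e^{-\beta}\le\kappa(\varepsilon).
\end{equation}
The upper bound in (a) follows from~\eqref{eq:freeze} and Markov's inequality. For the lower bound we study the mean size of very small excitations,
\[
m=\E\big\langle d_{12}\ind\{d_{12}\le\varepsilon\}\big\rangle .
\]

We first bound $m$ from below. Draw the disorder and $\sigma^1$. By~\eqref{eq:freeze} and Markov's inequality, with probability at least $1-16KT/r(\varepsilon)\ge3/4$, at least half of the Gibbs mass lies within distance $r(\varepsilon)$ of $\sigma^1$ or $-\sigma^1$. By evenness, the ball around $\sigma^1$ then has mass at least $1/4\ge e^{-\beta}$. Apply Lemma~\ref{lem:lower} at scale $\varepsilon$, with $\sigma^2=\sigma^1$ and $w=G_M(\sigma^1)$, and sum over $\sigma^1$. Since $\gamma_3\le d_{13}$, for large $n$ we get
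\begin{equation}\label{eq:m}
m\ge\kappa(\varepsilon)T/2\ge4e^{-\beta}.
\end{equation}

Next apply Lemma~\ref{lem:lower} at scale $\delta/2$ to each pair with $d_{12}\le\varepsilon$, now with $w=G_M(\sigma^1)G_M(\sigma^2)$. Multiply the inequality for $\gamma_3$ by $\alpha_1+\alpha_2$, multiply the one for $\alpha_3$ by $\gamma_1+\gamma_2$, add them, and sum over the pairs. These pairs have $\sigma^2\in\mathcal B$, so those with $G_M(\mathcal B)<e^{-\beta}$ carry total weight at most $e^{-\beta}$. Therefore
\begin{equation}\label{eq:three}
\E\big\langle(Q_{13}+Q_{23})\ind\{d_{12}\le\varepsilon,\ d_{13}\le\delta/2\}\big\rangle\ge\kappa_1T\big(m-e^{-\beta}\big)-o(1).
\end{equation}
On the event in~\eqref{eq:three}, both $d_{13}$ and $d_{23}$ are at most $\delta$. The replicas are exchangeable, so the left side is at most the left side of~\eqref{eq:upper}. Combining the two inequalities and dividing by $T$,
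\begin{equation}
\tfrac34\kappa_1m\le3K\,\E\big\langle d_{12}^{4/3}\ind\{d_{12}\le\delta\}\big\rangle+o(1)\le3K\varepsilon^{1/3}m+3K\,\E\mu_n(I)+o(1).
\end{equation}
By~\eqref{eq:eps}, $3K\varepsilon^{1/3}\le\kappa_1/4$. Hence $\E\mu_n(I)\ge\kappa_1m/(6K)-o(1)$, and~\eqref{eq:m} gives (a) with $c=\kappa_1\kappa(\varepsilon)/(12K)$.
\end{proof}

Part (a) concerns a disorder average, to which a small fraction of the samples might be the only contributors. To pass to typical samples we show that the exceptional ones would themselves form a pliable model.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and of the final assertion]
Let $I'$ be $I$ or $[1-\varepsilon/2,1]$. By (a) and~\eqref{eq:freeze}, we have $\liminf\E\mu_n(I')>0$ for \emph{every} $(K,\Psi)$-pliable sequence. We claim that $S_n=-\log\mu_n(I')$, which is finite for large $n$, is tight.

Suppose not. Along a subsequence there are integers $\ell_n\to\infty$ such that $\mathbb P(S_n\ge\ell_n^2)$ is bounded away from zero. Choose $1\le i_n<\ell_n$ with
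\[
\mathbb P\big(i_n\ell_n\le S_n<(i_n+1)\ell_n\big)\le1/(\ell_n-1).
\]
Condition the disorder on $\mathcal E_n=\{S_n\ge i_n\ell_n\}$, whose probability is bounded away from zero. The event $\Omega_n'=\Omega_n\cap\{S_n\ge(i_n+1)\ell_n\}$ has conditional probability tending to one.

A shift in (P2) or (P3) changes every energy by at most $\lambda+h$, with $h=0$ for (P2). It therefore changes $S_n$ by at most $4\beta(\lambda+h)$, which is eventually less than $\ell_n$. Starting from $\Omega'_n$, the shift stays in $\mathcal E_n$, so the ratios of densities are unaffected by the conditioning. The conditioned model is thus $(K,\Psi)$-pliable. But it has $\mu_n(I')\le e^{-\ell_n}$, a contradiction.

Since $I'$ is closed, the set of measures giving it mass at least $\eta$ is weakly closed for every $\eta>0$. Tightness of $S_n$ and the portmanteau theorem give $\mu(I')>0$ almost surely, which is (b).

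Finally, put $\delta_1=1/2$ and $\delta_{i+1}=\varepsilon(\delta_i)/2$. The intervals $[1-\delta_i,1-\varepsilon(\delta_i)]$ are disjoint, so we may take $T_k=\min_{i\le k}T_0(\delta_i)$.
\end{proof}

\subsection{The initial state and Gaussian blocks}

\begin{proposition}\label{prop:gauss}
Suppose that $M$ is independent of $H_0$ and has independent $\mathcal N(0,s^2/n)$ entries, with $s\ge s_0>0$. Suppose that \textup{(P1)} holds with probability tending to one, for a constant $K\ge\max(1,2/s_0)$. Then the model is pliable. For $\delta=1/2$ one may take $T_0=e^{-CK^2}$ in Theorem~\ref{thm:main}, where $C$ depends only on $s_0$.
\end{proposition}

\begin{proof}
With probability tending to one, for all $u,v\in\{0,\pm1\}^n$,
\begin{equation}\label{eq:sparse}
\|M\|\le3s,\qquad |u^TMv|/n\le s\big(2d^{4/3}+n^{-1/4}\big).
\end{equation}
The first bound is standard~\cite{ds}. For the second, there are at most $(4e/d)^{nd}$ pairs $(u,v)$ with a given $d>0$, and $u^TMv/n$ has standard deviation at most $sd/(2\sqrt n)$. Take a union bound at $\sqrt{2nd\log(4e/d)}+n^{1/4}$ standard deviations, and use $d^{1/3}\log(4e/d)\le8$. The total failure probability is at most $4ne^{-\sqrt n/2}$.

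A shift $V$ changes $\log p$ by $-ns^{-2}(M\cdot V+\|V\|_F^2/2)$, so~\eqref{eq:sparse} gives (P2). Since $\|M^Tu\|_1\le3sn$, all but $n/8$ indices have $|(M^Tu)_j|\le24s$. For $n\ge\lambda^2$ this gives (P3) with
\[
\Psi(\lambda,h)=(3\lambda+24h)/s_0+(h^2+1)/s_0^2 .
\]
Thus $\kappa(\delta)\ge\exp(-CK^2/\delta)$ for all $\delta\le1/4$. With $\delta=1/2$ in Theorem~\ref{thm:main}, Eq.~\eqref{eq:eps} gives $\varepsilon\ge e^{-C'K^2}$, and~\eqref{eq:T0} holds for $T\le\varepsilon/(C''K^2)$.
\end{proof}

So an arbitrarily weak SK block, of fixed strength $s$, produces unboundedly many overlap values in any independent Ising model that satisfies (P1). For the Hamiltonian~\eqref{eq:nn} we have $c_i=2|(J\sigma)_i|$. By Cauchy-Schwarz, (P1) holds as soon as
\begin{equation}\label{eq:P1}
K\ge3\|J\|\sqrt{N/n}.
\end{equation}
In particular, Theorem~\ref{thm:main} applies to the untrained Gaussian NN with proportional widths.

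\section{Evolution with training}\label{sec:training}

\subsection{The training programs}

\paragraph{Smooth SGD.} Let the layers $0,\dots,L$ have width $n$, with $L$ fixed. The weights $\theta=(J^{(1)},\dots,J^{(L)})$ start as independent $\mathcal N(0,1/n)$ variables. Fix a readout vector $\omega\in[-1,1]^n$. On an input $f^0\in[-1,1]^n$, the forward and backward passes are
\begin{gather}
z^k=J^{(k)T}f^{k-1},\qquad f^k=\phi(z^k),\qquad \mathrm{out}=\omega\cdot f^L/n,\\
g^L=\mathcal L'(\mathrm{out})\,\omega\odot\phi'(z^L),\qquad g^k=\phi'(z^k)\odot\chi\big(J^{(k+1)}g^{k+1}\big)\quad(1\le k<L).
\end{gather}
Here $\odot$ is the entrywise product and $\mathcal L$ is the loss of the example. We assume that the activation $\phi$ and the clipping function $\chi$ are smooth and bounded, with bounded derivatives up to order four. We assume the same of $\mathcal L$ on the range of the output, uniformly over examples. Step $i$ of training is
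\begin{equation}\label{eq:sgd}
\theta_{i+1}=\theta_i+\eta_iU_i(\theta_i),\qquad U_i^{(k)}=\text{the average of }-\frac1nf^{k-1}(g^k)^T\text{ over batch }i .
\end{equation}
The readout, data, batches and step sizes $\eta_i>0$ are independent of the initial weights. The sizes of the dataset and of the batches, and the finite number of steps, may depend on $n$ in any way. We require
\begin{equation}
\sum_i\eta_i\le t,\qquad \max_i\eta_i\to0\quad\text{as }n\to\infty,
\end{equation}
where the training time $t$ is any constant.

Examples include $\phi=\tanh$ with the logistic or square loss and bounded labels. With $\chi$ replaced by the identity, \eqref{eq:sgd} is ordinary backpropagation, and $\chi$ may equal the identity on an arbitrarily long interval. For $L=1$ no clipping occurs. The scaling is that of rich learning~\cite{yanghu}, in which the weight matrices can move by order one in operator norm and so develop outliers.

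\begin{theorem}\label{thm:sgd}
After smooth SGD, all conclusions of Theorem~\ref{thm:main} hold for the Hamiltonian~\eqref{eq:nn}, with $A$ and $B$ any two adjacent layers. The constants depend only on $L$, $t$ and the bounds on $\phi,\chi,\mathcal L$.
\end{theorem}

The next two programs allow any activations, including ReLU, any loss, and any duration of training.

\paragraph{Blank inputs.} The initial weights are independent, and those of the first layer are $\mathcal N(0,s^2/n)$ with $s\ge s_0>0$. A set $B$ of $n$ input coordinates vanishes on every training example, as some border pixels of the raw MNIST images do. The optimizer is driven by the gradients of the training loss and does not move a weight whose gradient is always zero. SGD, momentum and Adam without weight decay are examples. We let $A$ be any fixed set of $n$ neurons in the first hidden layer.

\paragraph{Weight noise.} After arbitrary training, independent $\mathcal N(0,s^2/n)$ noise is added to the weights between two sets $A,B$ of $n$ neurons in adjacent layers. Here $s\ge s_0>0$, and $s_0$ may be arbitrarily small.

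\begin{theorem}\label{thm:rough}
In either of these two programs, suppose that $N/n$ is bounded and that the final bond matrix satisfies $\|J\|\le\Lambda$ with probability tending to one, for a constant $\Lambda\ge1$. Then all conclusions of Theorem~\ref{thm:main} hold. For $0<T\le e^{-C\Lambda^2}$, every limiting overlap law almost surely has at least two points in its support. The constant $C$ depends only on $s_0$ and the bound on $N/n$.
\end{theorem}

\begin{proof}
The weights leaving a blank input do not affect the training loss and are never updated. Their block $M$ is therefore still Gaussian after training, and is independent of all other trained weights. In the second program let $M$ be the noise, and put all trained weights into $H_0$. In both cases apply Proposition~\ref{prop:gauss} and~\eqref{eq:P1}.
\end{proof}

The spectrum of $J$ is symmetric about zero, so $\|J\|$ is the largest eigenvalue, which is tracked in Ref.~\cite{bwg}. Our lower bound on the onset of RSB has the same Gaussian form as the de Almeida-Thouless line in a strong field~\cite{at}.

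\subsection{Evolution of the weight density}

Under smooth SGD no block of weights need remain Gaussian. We prove Theorem~\ref{thm:sgd} by pulling each shift of the trained weights back to time zero, and estimating the change in the Gaussian density and in the Jacobian of the training map. Constants $C$ depend only on the quantities listed in the theorem.

For a tuple $V$ of matrices, $\|V\|$ is the largest operator norm, $\|V\|_*$ is the sum of the trace norms, and $\|V\|_F$ is the Euclidean norm of all entries. We also use
\[
|V|=\max_k\sup_{\|f\|_\infty\le1}\max\big(\|V^{(k)}f\|_2,\|V^{(k)T}f\|_2\big).
\]
These norms satisfy $|V|/\sqrt n\le\|V\|\le\|V\|_F\le\|V\|_*$.

\paragraph{Signals.} A \emph{signal} is a vector-valued function of $\theta$ built from constant vectors in $[-1,1]^n$ by a bounded number of the following operations:
\begin{itemize}
\item[(S1)] multiplying an entrywise bounded signal by $J^{(k)}$, $J^{(k)T}$ or $\one\omega^T/n$;
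\item[(S2)] applying entrywise, to a bounded number of signals, a function $\psi$ that is bounded together with its first two derivatives.
\end{itemize}
For each example, $f^k$ and $g^k$ are entrywise bounded signals. So are the partial derivatives of the functions $\psi$ that appear when $f^k$ and $g^k$ are differentiated once. Here we may modify functions outside the range of their arguments.

The entrywise bounds give $\|U_i(\theta)\|\le C_0$ for all $\theta$. Let $\mathcal K=\{\|\theta\|\le5+2C_0t\}$, and let $\Delta$ denote the increment between two points $\theta,\theta+V\in\mathcal K$. We have $\Delta(J^{(k)}s)=J^{(k)}\Delta s+V^{(k)}s(\theta+V)$. Induction over the operations gives, for every signal $s$,
\begin{equation}\label{eq:lip}
\|s\|_2\le C\sqrt n,\qquad\|\Delta s\|_2\le C|V|,\qquad\text{and hence}\qquad\sqrt n\,\|\Delta U_i\|_*\le C|V| .
\end{equation}
In particular, $U_i$ is $C$-Lipschitz on $\mathcal K$ in each of the four norms.

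\paragraph{The density.} Condition on the readout, batches and step sizes. Every preimage of a point $\theta'$ under step $i$ lies in the operator-norm ball of radius $C_0\eta_i$ around $\theta'$. If that ball lies in $\mathcal K$ and $n$ is large, then $\theta\mapsto\theta'-\eta_iU_i(\theta)$ is a contraction of it. So each final point $\theta$ in $\mathcal O=\{\|\theta\|<4+C_0t\}$ has a unique history $\theta_0,\theta_1,\dots$, which lies in the interior of $\mathcal K$. On $\mathcal O$ the trained weights have a continuous density $P$, with
\begin{equation}\label{eq:density}
\log P(\theta)=\text{const}-\frac n2\|\theta_0\|_F^2-\sum_i\log\det\big(\mathrm{Id}+\eta_iDU_i(\theta_i)\big).
\end{equation}

Let $\Omega$ be the event that every initial matrix satisfies~\eqref{eq:sparse} with $s=1$. On $\Omega$ the final point has $\|\theta\|\le3+C_0t$, so (P1) holds by~\eqref{eq:P1}. We condition on $\theta\in\mathcal O$. This event has probability $1-o(1)$, so the conditioning does not affect the conclusions. Take $M=J^{(k)}$, and include the other trained matrices in $\mathcal F$. Ratios of the conditional density $p$ are then ratios of $P$.

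The shifts in (P2) and (P3) have operator norm $o(1)$, so from $\Omega$ they do not leave $\mathcal O$. For such a shift $V$, write the history of $\theta+V$ as $\theta_i+V_i$. Then
\begin{equation}\label{eq:back}
V_i=V_{i+1}-\eta_i\big[U_i(\theta_i+V_i)-U_i(\theta_i)\big].
\end{equation}
From~\eqref{eq:lip} and $\prod_i(1-C\eta_i)^{-1}\le e^{2Ct}$ we obtain
\begin{equation}\label{eq:pull}
|V_i|\le C|V|,\qquad\|V_i\|_*\le C\|V\|_*,\qquad\|V_0-V\|_*\le C|V|/\sqrt n .
\end{equation}

\paragraph{The Jacobians.} For a vector $q$, let $L_q$ denote any of the linear maps $V\mapsto V^{(k)}q/\sqrt n$ and $V\mapsto V^{(k)T}q/\sqrt n$. For a signal $s$, let $\mathcal D_s$ be its derivative divided by $\sqrt n$. The chain rule reads
\[
\mathcal D_{J^{(k)}s}=J^{(k)}\mathcal D_s+L_s,\qquad
\mathcal D_{\psi(s_1,s_2,\dots)}=\sum_l\diag(\partial_l\psi)\mathcal D_{s_l},\qquad
D(fg^T/n)=L_g^*\mathcal D_f+L_f^*\mathcal D_g .
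\]
Thus $DU_i$ is a batch average of sums of boundedly many products of bounded length. Each factor is a constant matrix, a weight matrix, $\diag(s)$ for an entrywise bounded signal $s$, a map $L_s$, or the adjoint of one of these. Every factor has operator norm at most $C$ on $\mathcal K$. The increment of a nonconstant factor is a block of $V_i$, or $\diag(\Delta s)$, or $L_{\Delta s}$, or an adjoint. We note that
\begin{equation}\label{eq:factor}
\|\diag(q)\|_F=\|L_q\|_F=\|q\|_2,\qquad\|\diag(q)\|_*\le\|L_q\|_*=\sqrt n\,\|q\|_2 .
\end{equation}

Put $\Gamma=\Delta DU_i$ and $X=(\mathrm{Id}+\eta_iDU_i(\theta_i))^{-1}$. For large $n$ we have $\|X\|\le2$ and $\|\eta_iX\Gamma\|\le1/2$. The power series of the logarithm gives
\begin{equation}\label{eq:logdet}
\big|\Delta\log\det(\mathrm{Id}+\eta_iDU_i)\big|=\big|\log\det(\mathrm{Id}+\eta_iX\Gamma)\big|\le\eta_i|\tr X\Gamma|+4\eta_i^2\|\Gamma\|_F^2 .
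\end{equation}

\paragraph{Verification of (P2).} Let $V=\lambda uv^T/n^2$ in layer $k$. Then $|V|\le\lambda d^{3/2}/\sqrt n$ and $\|V\|_*\le1/n$. By~\eqref{eq:sparse} and~\eqref{eq:pull}, the Gaussian term in~\eqref{eq:density} changes by at most
\[
n|\theta_0\cdot V|+3n\|V_0-V\|_*+\frac n2\|V_0\|_F^2\le2\lambda d^{4/3}+C\lambda d^{3/2}+o(1).
\]
Telescoping each product in $DU_i$, and using~\eqref{eq:lip}, \eqref{eq:pull} and~\eqref{eq:factor},
\[
\|\Gamma\|_*\le C\big(\sqrt n\,|V|+\|V\|_*\big)\le C\big(\lambda d^{3/2}+1/n\big).
\]
Since $\|\Gamma\|_F^2\le C\|\Gamma\|_*$, the right side of~\eqref{eq:logdet} is at most $C\eta_i\|\Gamma\|_*$. Summing over $i$ and using $d^{3/2}\le2d^{4/3}$ proves (P2). All errors are uniform in $u,v,\lambda$.

\paragraph{Verification of (P3).} For a single index $j$ the preceding estimates would lose a factor $\sqrt n$. We avoid the loss by pulling back all $n$ shifts together. Fix $\lambda,h,u,v$, and let constants $C'$ depend also on $\lambda$ and $h$. For each $j$, let $V^j$ be a shift of the form~\eqref{eq:P3} in layer $k$ that minimizes $P(\theta+V^j)$. On families $\mathbf V=(V^j)_{j\le n}$ define the norm
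\[
\mathsf N(\mathbf V)=\sqrt n\sup_{\|c\|_2\le1}\Big\|\sum_jc_jV^j\Big\|_* .
\]
For our family, $\sum_jc_jV^j$ is $u/n$ times a row vector of length at most $\lambda+h$. So $\mathsf N(\mathbf V)\le\lambda+h$. The same is true for transposed shifts, and it is the only property that we use.

Let $\mathbf V_i$ be the family pulled back to step $i$, and let $\Delta_j$ be the increment along its $j$th member. By~\eqref{eq:pull} and~\eqref{eq:lip}, the individual members obey
\begin{equation}\label{eq:col}
\sqrt n\,\|V_i^j\|_*\le C',\qquad\|\Delta_js\|_2\le C' .
\end{equation}
Let $Z_s$ be the $n\times n$ matrix with columns $\Delta_js$. We claim that
\begin{equation}\label{eq:Z}
\|Z_s\|\le C'\,\mathsf N(\mathbf V_i)\quad\text{for every signal }s .
\end{equation}

The proof is by induction over the operations. For (S1), suppressing the layer index,
\[
\Delta_j(Js)=J\Delta_js+V_i^js+V_i^j\Delta_js .
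\]
The three resulting matrices have norms at most $C\|Z_s\|$, $C\mathsf N(\mathbf V_i)$, and $\sqrt n\max_j\|V_i^j\|\,\|\Delta_js\|_2\le C'\mathsf N(\mathbf V_i)$. For (S2), Taylor's theorem writes $Z_\psi$ as $\sum_l\diag(\partial_l\psi)Z_{s_l}$ plus a remainder dominated entrywise by $C\sum_lZ_{s_l}\odot Z_{s_l}$. The nonnegative matrix $Z_s\odot Z_s$ has row sums at most $\|Z_s\|^2$, and column sums at most $C'$ by~\eqref{eq:col}. By the Schur test its norm is at most $C'\|Z_s\|$. This proves~\eqref{eq:Z}.

Expand $\Delta_j(fg^T)=(\Delta_jf)g^T+f(\Delta_jg)^T+(\Delta_jf)(\Delta_jg)^T$. By~\eqref{eq:col} and~\eqref{eq:Z}, the family $(\Delta_jU_i)_j$ has $\mathsf N$-norm at most $C'\mathsf N(\mathbf V_i)$. For large $n$ we have $C'\eta_i\le1/2$, so~\eqref{eq:back} gives $\mathsf N(\mathbf V_i)\le(1+2C'\eta_i)\mathsf N(\mathbf V_{i+1})$. After enlarging $C'$, at every step
\begin{equation}\label{eq:N}
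\mathsf N(\mathbf V_i)\le C',\qquad\|Z_s\|\le C' .
\end{equation}

We now average the increments of~\eqref{eq:density} over $j$. Choosing $c_j=\pm n^{-1/2}$ with suitable signs, the Gaussian term satisfies
\[
\frac1n\sum_j\Big(n|\theta_0\cdot V_0^j|+\frac n2\|V_0^j\|_F^2\Big)\le3\mathsf N(\mathbf V_0)+\tfrac12\mathsf N(\mathbf V_0)^2\le C' .
\]
For the Jacobians, expand each product in $\Gamma_j=\Delta_jDU_i$ in the increments of its factors. By~\eqref{eq:factor} and~\eqref{eq:col}, each increment has Frobenius norm at most $C'$. Hence $\|\Gamma_j\|_F\le C'$, and a term with two or more increments has trace norm at most $C'$.

A term with one increment has the form $X_1E_jX_2$, where $X_1,X_2$ are bounded and do not depend on $j$. By~\eqref{eq:factor} and~\eqref{eq:N}, $\|\sum_jc_jE_j\|_*\le C'\sqrt n$ for unit vectors $c$. Choosing $c_j=\pm n^{-1/2}$ again,
\[
\frac1n\sum_j|\tr XX_1E_jX_2|\le C' .
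\]
So the average over $j$ of~\eqref{eq:logdet} is at most $C'\eta_i$. Summing over the steps,
\[
\frac1n\sum_j\big|\log P(\theta+V^j)-\log P(\theta)\big|\le C' .
\]
At most $n/8$ terms exceed $8C'$. Since $V^j$ was the worst shift for index $j$, (P3) holds with $\Psi(\lambda,h)=8C'$. The trained model is pliable, and Theorem~\ref{thm:sgd} follows from Theorem~\ref{thm:main}.\qed

\subsection{The role of the bond matrix spectrum}

The suggestion of Ref.~\cite{bwg} was based on an isolated eigenvalue. Our last result shows that a bounded update of low rank can indeed destroy the hierarchy of Theorem~\ref{thm:main}, but that the limiting spectrum does not reveal when it has done so.

Take two layers of width $n$. Let $W$ have independent $\mathcal N(0,1/n)$ entries, let $\Pi=\mathrm{Id}-\one\one^T/n$, and compare the weight matrices
\begin{equation}
M_1=W+(2+\sqrt3)\,\one\one^T/n,\qquad M_2=\Pi W\Pi+4\,\one\one^T/n .
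\end{equation}
Each differs from $W$ by a matrix of rank at most two, whose norm is bounded with probability tending to one. Each has the same limiting bulk of singular values as $W$, and one outlier tending to $4$. For $M_1$ this is the known limit $\vartheta+1/\vartheta$ for a rank-one perturbation of strength $\vartheta>1$~\cite{bgn}.

\begin{proposition}
The conclusions of Theorem~\ref{thm:main} hold for $H=-x^TM_1y$. They fail for $H=-x^TM_2y$: at every fixed temperature,
\[
\E\big\langle\ind\{1-|R|>8e^{1-\beta}\}\big\rangle\to0 .
\]
\end{proposition}

\begin{proof}
The first assertion follows from Proposition~\ref{prop:gauss}. For the second, let $m_A,m_B$ be the mean spins of the two layers, and let $k=n(1-|m_A+m_B|/2)$ be the number of spins that differ from the nearer of $\pm\one$. When $\|W\|\le3$,
\[
x^TM_2y\le3n\sqrt{(1-m_A^2)(1-m_B^2)}+4nm_Am_B\le4n-n(1-m_Am_B)\le4n-k .
\]
The value $4n$ is attained at $\pm\one$. So the states with a given $k\ge4e^{1-\beta}n$ have Gibbs mass at most $2\binom{2n}{k}e^{-\beta k}\le2^{1-k}$. Sum over $k$, and apply the triangle inequality to two replicas.
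\end{proof}

The matrix $M_2$ cancels the random fields on the ordered state exactly. Theorem~\ref{thm:sgd} shows that smooth SGD cannot achieve the same effect in finite time.

\section{Conclusion}\label{sec:conclusion}

We have studied the spin model of a trained NN far below its melting temperature, where the linearized TAP equations give no information. For the three training programs of Section~\ref{sec:training}, the low-temperature state at large width is not a single pair of pure states. The overlap takes an unbounded number of values as $T\to0$, and each of the scales that we construct carries mean probability of order $T$. In the phase diagram of Ref.~\cite{bwg}, whatever hidden order these programs create, there is a region of broken replica symmetry along the bottom.

Several questions remain. We prove many overlap values at low temperature, but neither infinitely many at a fixed temperature nor an ultrametric organization, and we do not count solutions of the TAP equations. Our temperatures $T_k$ decrease very quickly with $k$ and are surely far from optimal. Without blank inputs or noise, we do not cover unclipped backpropagation through several hidden layers, or nonsmooth rules such as the straight-through estimator for binarized NNs. It would be interesting to know whether a nonsmooth rule of this kind can lose pliability in finite time and so remove the glass.

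\end{document}
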